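# Kullback–Leibler aggregation by comparison with midpoints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rigollet (2012) proved that, in a misspecified generalized linear model with fixed design, a penalized maximum likelihood estimator performs as well as the best of $M$ given functions, up to a remainder of order $(\log M)/n$, both in expectation and with high probability. We give a short proof of this theorem for the same estimator and under the same assumptions, with half the original constant. We compare the estimator with the midpoints of the edges of the simplex and average these comparisons, which cancels the penalty. No first-order optimality condition, expansion around the estimator or bias–variance decomposition is needed.

*Key words and phrases:* Aggregation, oracle inequalities, generalized linear models, $Q$-aggregation, logistic regression.

## 1. Introduction

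In model selection aggregation, one is given a dictionary of functions $h_1,\dots,h_M$ and seeks an estimator $\hat h$ whose risk satisfies
$$
R(\hat h)\le \min_{1\le j\le M}R(h_j)+\varepsilon .
$$
No element of the dictionary is assumed to be close to the truth, so the constant in front of the minimum must be one. The problem was formalized by Nemirovski (2000), and Tsybakov (2003) showed that the best remainder $\varepsilon$ in Gaussian regression is of order $(\log M)/n$. For random design, Audibert (2008) and Lecué and Mendelson (2009) attained this rate with high probability.

For fixed design and responses in an exponential family, the corresponding result is the main theorem of Rigollet (2012), stated there as Theorem 3.2 in deviation and Theorem 3.1 in expectation. His estimator, now called the $Q$-aggregate, maximizes over the simplex the log-likelihood plus its linear interpolation between the vertices. These two statements are our subject. The separate results of that paper on linear aggregation, convex aggregation and lower bounds are not treated here.

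The original proof introduces the maximizer of the population criterion, expands around both this point and the estimator, and absorbs the resulting quadratic terms. The method was extended by Dai, Rigollet and Zhang (2012), Lecué and Rigollet (2014) and Mourtada, Vaškevičius and Zhivotovskiy (2023). The simplest analysis that we know is that of Bellec (2017, 2018) for the squared loss, which Butucea et al. (2017) adapted to the Kullback–Leibler loss in density estimation. It obtains one quadratic term from the first-order optimality condition and another from the penalty. It then merges them by a bias–variance identity and concludes with a Chernoff bound.

We keep the Chernoff bound and replace everything before it by one observation. At the midpoint of the edge joining vertices $j$ and $k$, the criterion equals
$$
(\text{log-likelihood of } h_j)+(\text{log-likelihood of } h_k)+(\text{a deterministic convexity gap}).
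$$
The criterion at the estimator is at least this large for every $j$. When we average over $j$ with the weights of the estimator itself, the first term becomes the linear interpolation in the criterion and cancels. What remains is the inequality that the Chernoff bound requires.

Section 2 describes the model. Section 3 states the results and compares the argument with earlier ones, and Section 4 gives two examples. The proofs are in Section 5 and use no result from the aggregation literature.

## 2. Kullback–Leibler aggregation

### 2.1. Setup and notation

Fix design points $x_1,\dots,x_n$ in a set $\mathcal X$. We identify a function with the vector of its values at these points and write
$$
\langle g,h\rangle=\frac1n\sum_{i=1}^n g(x_i)h(x_i),\qquad \|g\|^2=\langle g,g\rangle .
$$
The constant function equal to one is denoted by $\mathbf 1$.

The observations $Y_1,\dots,Y_n$ are independent. With respect to a fixed measure on $\mathbb R$, the variable $Y_i$ has density $p(\cdot\,;\theta_i)$, where
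$$
p(y;\theta)=\exp\Big\{\frac{y\theta-b(\theta)}{a}+c(y)\Big\},\qquad \theta\in\Theta. \tag{2.1}
$$
Here $a>0$ and the cumulant function $b$ are given, while $\theta_1,\dots,\theta_n$ are unknown and arbitrary. The regression function is $f(x_i)=\mathbb E[Y_i]=b'(\theta_i)$, and the noise vector is $\xi=Y-f$. We write $P_g$ for the joint law of $n$ independent variables from the family (2.1) with means $g(x_i)$.

### 2.2. Aggregates and excess-KL

Let $\mathcal H=\{h_1,\dots,h_M\}$ be a deterministic dictionary. Let $e_1,\dots,e_M$ be the canonical basis of $\mathbb R^M$ and let $\Lambda_1^+$ be its convex hull. For $\lambda\in\Lambda_1^+$, put $\mathsf h_\lambda=\sum_j\lambda_jh_j$. The *excess-KL* of $\mathsf h_\lambda$ over the dictionary is
$$
\mathcal E(\lambda)=\frac1n\mathcal K(P_f\|P_{b'\circ \mathsf h_\lambda})-\min_{1\le j\le M}\frac1n\mathcal K(P_f\|P_{b'\circ h_j}),
$$
where $\mathcal K$ is the Kullback–Leibler divergence.

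Up to a positive factor and an additive term free of $\lambda$, the log-likelihood and its expectation are
$$
\ell(\lambda)=\langle Y,\mathsf h_\lambda\rangle-\langle b\circ\mathsf h_\lambda,\mathbf 1\rangle,
\qquad
L(\lambda)=\langle f,\mathsf h_\lambda\rangle-\langle b\circ\mathsf h_\lambda,\mathbf 1\rangle .
$$
By (2.1), $n^{-1}\mathcal K(P_f\|P_{b'\circ\mathsf h_\lambda})$ equals a constant minus $L(\lambda)/a$. Hence
$$
a\,\mathcal E(\lambda)=\max_{1\le j\le M} L(e_j)-L(\lambda),
\qquad
L(\lambda)=\ell(\lambda)-\langle\xi,\mathsf h_\lambda\rangle. \tag{2.2}
$$

## 3. Main results

The assumptions are those of Rigollet (2012).

**Condition 1.** $\Theta=\mathbb R$, and $b''\le B^2$ on $\mathbb R$ for some $B^2>0$.

**Condition 2.** For some $\kappa^2>0$, we have $b''(\mathsf h_\lambda(x))\ge\kappa^2$ for all $x\in\mathcal X$ and $\lambda\in\Lambda_1^+$.

### 3.1. Model selection aggregation

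Rigollet's estimator is $\mathsf h_{\hat\lambda}$, where $\hat\lambda$ is any measurable choice of
$$
\hat\lambda\in\mathop{\arg\max}_{\lambda\in\Lambda_1^+}S(\lambda),
\qquad
S(\lambda)=\ell(\lambda)+\sum_{j=1}^M\lambda_j\ell(e_j). \tag{3.1}
$$

**Theorem 3.1.** *Under Conditions 1 and 2, the estimator (3.1) satisfies*
$$
\mathbb E[\mathcal E(\hat\lambda)]\le\frac{4B^2}{\kappa^2}\,\frac{\log M}{n}.
$$

**Theorem 3.2.** *Under Conditions 1 and 2, for every $\delta>0$, the estimator (3.1) satisfies, with probability at least $1-\delta$,*
$$
\mathcal E(\hat\lambda)\le\frac{4B^2}{\kappa^2}\,\frac{\log (M/\delta)}{n}.
$$

These are Theorems 3.1 and 3.2 of Rigollet (2012), with $4$ in place of $8$. They are proved together in Section 5.2.

### 3.2. Aggregation over midpoints

The proof uses only part of the hypotheses. For $1\le j,k\le M$, define the midpoint and the convexity gap
$$
m_{jk}=\frac{e_j+e_k}{2},
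\qquad
J_{jk}=\Big\langle \frac{b\circ h_j+b\circ h_k}{2}-b\circ\frac{h_j+h_k}{2},\ \mathbf 1\Big\rangle .
$$
Condition 2 enters only through its consequence
$$
J_{jk}\ge\frac{\kappa^2}{8}\|h_j-h_k\|^2\qquad\text{for all } j,k. \tag{3.2}
$$
The definition of the estimator enters only through
$$
S(\hat\lambda)\ge S(m_{jk})\qquad\text{for all } j,k. \tag{3.3}
$$

**Theorem 3.3.** *Assume Condition 1, and assume that (3.2) holds for some $\kappa^2>0$. Then the bounds of Theorems 3.1 and 3.2 hold for every estimator $\hat\lambda\in\Lambda_1^+$ that satisfies (3.3). In particular, they hold for a maximizer of $S$ over the finite set $\{m_{jk}:1\le j\le k\le M\}$.*

It was already known that two dictionary elements suffice for optimal aggregation. Examples are the star algorithm of Audibert (2008), the greedy procedures of Dai and Zhang (2011) and Dai, Rigollet and Zhang (2012), and the midpoint estimator studied by Kanade, Rebeschini and Vaškevičius (2022). Here a single proof covers both the full maximizer and a two-element version of it.

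### 3.3. Discussion

Our argument and Bellec's both lead to an inequality of the form
$$
\ell(\hat\lambda)-\ell(e_k)\ge \gamma\sum_{j=1}^M\hat\lambda_j\|h_j-h_k\|^2. \tag{3.4}
$$
The passage from (3.4) to the oracle inequality is taken from Bellec (2018, Sections 3 and 4). The difference lies in how (3.4) is obtained. Transposed to the present model, the argument of Bellec (2018, Proposition 3.2) and Butucea et al. (2017, Lemma 3.2 and Proposition 3.3) has three steps.

1. The first-order optimality condition on the simplex and an expansion of $S$ around $\hat\lambda$ give
$$
S(\hat\lambda)-2\ell(e_k)\ge\frac{\kappa^2}{2}\|\mathsf h_{\hat\lambda}-h_k\|^2 .
$$
2. An expansion of each $\ell(e_j)$ around $\hat\lambda$ gives
$$
2\ell(\hat\lambda)-S(\hat\lambda)\ge\frac{\kappa^2}{2}\sum_j\hat\lambda_j\|h_j-\mathsf h_{\hat\lambda}\|^2 .
$$
3. The bias–variance identity eliminates $\mathsf h_{\hat\lambda}$ from the sum of the two right-hand sides.

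None of these steps occurs in Section 5, where (3.4) is simply a weighted average of the inequalities (3.3). Convexity is applied only to pairs of dictionary elements, and no distance to $\mathsf h_{\hat\lambda}$ appears.

The longer route does have an advantage for the exact maximizer. It gives $\gamma=\kappa^2/4$ where we get $\kappa^2/8$, and hence the constant $2$ where we get $4$ and Rigollet (2012) gets $8$.

Under (3.3) alone, however, step 1 is false and our value of $\gamma$ is the best possible. Take $n=1$, $M=2$, $b(\theta)=\theta^2/2$, $\kappa^2=1$, $h_1=0$, $h_2=1$ and $Y_1=3/8$. Then $S(m_{12})=S(e_1)=0>S(e_2)$, so $\hat\lambda=m_{12}$ satisfies (3.3). For $k=1$, step 1 would read $0\ge1/8$, whereas both sides of (3.4) equal $1/16$ when $\gamma=1/8$.

The ingredients of our argument have precedents. Evaluating a strongly convex function at a midpoint is a standard device. Averaging one-step comparisons over the weights of a mixture is familiar from greedy approximation [Jones (1992), Barron (1993)]. Inequality (3.4) is a relative of the offset inequality of Liang, Rakhlin and Sridharan (2015). What we have not seen before is the averaging of edge-midpoint comparisons with the estimator's own weights so as to cancel the linear term in (3.1).

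## 4. Examples

### 4.1. Gaussian regression

Here $a=\sigma^2$, $b(\theta)=\theta^2/2$ and $B^2=\kappa^2=1$. For any dictionary and any $\hat\lambda$ satisfying (3.3), we obtain, with probability at least $1-\delta$,
$$
\|\mathsf h_{\hat\lambda}-f\|^2\le\min_j\|h_j-f\|^2+\frac{8\sigma^2\log(M/\delta)}{n}.
$$
For the exact maximizer, Dai, Rigollet and Zhang (2012, Corollary 3.1) have $4\sigma^2$ in place of $8\sigma^2$, in agreement with Section 3.3.

### 4.2. Logistic regression with binary classifiers

For Bernoulli responses, $a=1$, $b(\theta)=\log(1+e^\theta)$ and $B^2=1/4$. Suppose that the dictionary consists of rescaled classifiers with values in $\{-r,r\}$, where $r>0$. The best constant in Condition 2 is then $\kappa^2=b''(r)$, so the factor $8B^2/\kappa^2$ in the original theorem is at least $2e^r$. Working with (3.2) gives a factor that is linear in $r$.

**Corollary 4.1.** *In this setting, every estimator $\hat\lambda\in\Lambda_1^+$ satisfying (3.3) obeys*
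$$
\mathbb E[\mathcal E(\hat\lambda)]\le(r+4)\frac{\log M}{n},
\qquad
\mathbb P\Big[\mathcal E(\hat\lambda)>(r+4)\frac{\log(M/\delta)}{n}\Big]\le\delta\quad\text{for all }\delta>0 .
$$

## 5. Proof of the main results

### 5.1. Two standard facts on exponential families

*Condition 1 makes the noise sub-Gaussian.* Since $p(\cdot\,;\theta_i+as)$ integrates to one, Taylor's formula gives, for every real $s$,
$$
\log\mathbb E[e^{s\xi_i}]=\frac{b(\theta_i+as)-b(\theta_i)-as\,b'(\theta_i)}{a}\le\frac{aB^2s^2}{2}.
$$
By independence, for every deterministic $g$ and every real $t$,
$$
\mathbb E[e^{t\langle\xi,g\rangle}]\le\exp\Big(\frac{aB^2t^2}{2n}\|g\|^2\Big). \tag{5.1}
$$

*Condition 2 implies (3.2).* The function $\theta\mapsto b(\theta)-\kappa^2\theta^2/2$ is convex between $u=h_j(x_i)$ and $v=h_k(x_i)$. Therefore
$$
\frac{b(u)+b(v)}2-b\Big(\frac{u+v}2\Big)\ge\frac{\kappa^2}{8}(u-v)^2 ,
$$
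and averaging over $i$ gives (3.2).

### 5.2. Proof of Theorems 3.1–3.3

The estimator (3.1) satisfies (3.3), so in all three theorems we may use (3.2), (3.3) and (5.1). Fix a deterministic index $k$ that maximizes $L(e_k)$.

By the definition of $J_{jk}$, we have $\ell(m_{jk})=\frac12\ell(e_j)+\frac12\ell(e_k)+J_{jk}$. Thus (3.3) states that, for every $j$,
$$
\ell(\hat\lambda)+\sum_{q=1}^M\hat\lambda_q\ell(e_q)\ \ge\ \ell(e_j)+\ell(e_k)+J_{jk}.
$$
Multiply by $\hat\lambda_j$ and sum over $j$. The term $\sum_j\hat\lambda_j\ell(e_j)$ appears on both sides and cancels, leaving
$$
\ell(\hat\lambda)\ \ge\ \ell(e_k)+\sum_{j=1}^M\hat\lambda_jJ_{jk}.
$$
By (2.2), this is the first inequality in
$$
a\,\mathcal E(\hat\lambda)\le\sum_{j=1}^M\hat\lambda_jZ_j\le\max_{1\le j\le M}Z_j,
\qquad\text{where } Z_j=\langle\xi,h_j-h_k\rangle-J_{jk}.
$$
Take $t=n\kappa^2/(4aB^2)$, so that $aB^2t^2/(2n)=t\kappa^2/8$. Then (5.1) and (3.2) give $\mathbb E[e^{tZ_j}]\le1$ for each $j$. Consequently,
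$$
\mathbb E\Big[\exp\Big(\frac{n\kappa^2}{4B^2}\,\mathcal E(\hat\lambda)\Big)\Big]\le\sum_{j=1}^M\mathbb E[e^{tZ_j}]\le M .
$$
Jensen's inequality yields the bound in expectation, and Markov's inequality yields the bound with probability at least $1-\delta$. $\qquad\square$

### 5.3. Proof of Corollary 4.1

A design point at which $h_j$ and $h_k$ agree contributes nothing to either side of (3.2). At a point where they disagree, their squared difference is $4r^2$ and the convexity gap is
$$
\frac{b(r)+b(-r)}{2}-b(0)=\log\cosh(r/2).
$$
Hence (3.2) holds with $\kappa^2=2r^{-2}\log\cosh(r/2)$.

For $x\ge0$, we have $2e^{2x}+2\ge(x+2)^2$, so
$$
\tanh x=1-\frac{4}{2e^{2x}+2}\ge1-\frac{4}{(x+2)^2}.
$$
Integrating from $0$ gives $\log\cosh x\ge x^2/(x+2)$. With $x=r/2$, this shows that $4B^2/\kappa^2=1/\kappa^2\le r+4$, and Theorem 3.3 applies. $\qquad\square$
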